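# A Short Proof of the Deep Ritz Error Estimate for Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiao, Lu, Song, Wang and Yang bounded the $H^1$ error of the Deep Ritz method for semilinear elliptic equations by the depth, width and $W^{1,\infty}$ bound of a $\mathrm{ReLU}^2$ network and the number of samples. We give a short, self-contained proof of their theorem. One energy identity treats the Robin and Dirichlet problems together. One hidden layer, obtained from a Fourier partial sum, gives the approximation estimate. One count of level sets bounds every term of the statistical error, without pseudo-dimension, covering numbers or chaining. The resulting estimate is slightly stronger than the original, holds for every depth at least two, and makes truncation of the source term optional.

**AMS subject classifications:** 35J61, 65N15, 68T07

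**Key words:** Deep Ritz method, semilinear elliptic equations, $\mathrm{ReLU}^2$ networks, error estimate, sign patterns.

## 1. Introduction

Mesh-based solvers for elliptic equations become expensive in high dimension, and neural networks are a widely studied alternative. The Deep Ritz method (DRM) [11] minimizes a Monte Carlo approximation of the energy over a class of networks. For linear equations, its error has been analyzed for $\mathrm{ReLU}^2$ activations [9, 10], for smooth activations [13], with boundary penalties [10, 19], and by localization techniques that give faster rates [15, 24]. A recent survey is [14]. For semilinear equations with a possibly unbounded source, Chen et al. [8, Theorems 4.1 and 4.2] obtained an estimate that is explicit in all parameters of the method. The purpose of this article is to prove that estimate more simply.

The proof in [8], which builds on [9], has two long parts. For the approximation error, the solution is mollified, approximated by local polynomials, and reassembled by a partition of unity made of multiplication networks. For the statistical error, a second network is built to compute $|\nabla v|^2$. A count of sign patterns is then converted into a pseudo-dimension, next into covering numbers, and finally, by chaining and contraction, into Rademacher complexities. For ReLU networks, Yang, Yang and Xiang [25] count the sign patterns of derivatives directly, but they still pass through pseudo-dimension and covering numbers.

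Two observations shorten the argument. First, a Fourier partial sum already has the required $H^1$ accuracy and $W^{1,\infty}$ size, and it becomes a network of admissible width when the cosine is replaced by a univariate spline. Second, every term of the loss is an integral of weighted indicators of the sets $\{v>t\}$ or $\{|\nabla v|^2>t\}$. The count of sign patterns can therefore be used as it stands, and the weights need only be square integrable.

The individual devices are known, and our contribution is their combination into a direct proof. Replacing Fourier modes by univariate networks goes back at least to [3, 17], and is carried out with $\mathrm{ReLU}^k$ splines in [20]. The layerwise count comes from [4, 5], and its use for derivatives from [25]. The reduction to level sets is the standard device for VC-major classes, see [2], and it is followed by the classical symmetrization and finite maximum arguments [7, 22]. The energy comparison is a Céa-type argument as in [8, 19], with the boundary penalty treated in the manner of [1].

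Section 2 fixes the setting, and Section 3 defines the method and splits its error. Section 4 states the main theorem and then establishes the two estimates on which it rests. Section 5 compares the proof with the earlier one. Two lemmas from Section 4.3 are proved in Appendix A.

## 2. Preliminaries and notations

Let $\nu$ be the outer unit normal of $\Omega$. We study

$$
-\Delta u+f(u)=g\quad\text{in }\Omega,\qquad u+\frac1\varepsilon\,\partial_\nu u=h\quad\text{on }\partial\Omega. \tag{2.1}
$$

For $0<\varepsilon<\infty$ this is the Robin problem, with solution $u^\varepsilon$. For $\varepsilon=\infty$ it is the Dirichlet problem, with solution $u^\infty$.

**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$ is a bounded smooth domain and $d\ge3$.
- $f$ is nondecreasing and has Lipschitz constant $L_f<\infty$.
- $g\in L^p(\Omega)$, where $2\le p<\infty$.
- Some function $w$, smooth near $\overline\Omega$, satisfies the boundary condition in (2.1).

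These conditions follow from those of [8], where $d\ge3$ is implicit in the exponents $d/(d-2)$ and $2/(d-2)$. We put $F(t)=\int_0^tf$.

We use three textbook facts about bounded smooth domains [12, Chapters 1 and 2].

- **(S1)** The quantity $\|\nabla e\|_{L^2(\Omega)}^2+\|e\|_{L^2(\partial\Omega)}^2$ is equivalent to $\|e\|_{H^1(\Omega)}^2$.
- **(S2)** There is a bounded extension operator from $H^2(\Omega)$ to the $H^2$ functions with compact support in a fixed open cube containing $\overline\Omega$.
- **(S3)** A weak solution of Poisson's equation with an $L^2$ source and a homogeneous Robin or Dirichlet condition belongs to $H^2(\Omega)$.

In particular, (2.1) has a unique solution in $H^2(\Omega)$. Indeed, the energy (3.1) below is continuous, strictly convex and coercive on $H^1(\Omega)$, and on $w+H_0^1(\Omega)$ in the Dirichlet case. Its minimizer $u$ is the unique weak solution. Since $g-f(u)\in L^2$, (S3) applies to $u-w$.

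Let $\sigma(t)=\max\{t,0\}^2$, acting entrywise on vectors. A network of depth $\mathcal D$ is a scalar function $v=y_{\mathcal D}$, where

$$
y_1(x)=A_1x+b_1,\qquad y_{\ell+1}(x)=A_{\ell+1}\sigma(y_\ell(x))+b_{\ell+1},\quad 1\le\ell<\mathcal D.
$$

Its width is the largest dimension of the vectors $y_\ell$. Every network is of class $C^1$.

**Definition 2.1.** $\mathcal N^2=\mathcal N^2(\mathcal D,\mathcal W,\mathcal B)$ consists of the networks $v$ of depth $\mathcal D$ and width at most $\mathcal W$ with $|v|\le\mathcal B$ and $|\nabla v|\le\mathcal B$ on $\overline\Omega$.

The weights are unrestricted. By adding zero units, we may give every hidden layer exactly $\mathcal W$ units. All proofs below remain valid if the bound $\mathcal B$ is imposed on the whole of $\mathbb R^d$.

## 3. Model construction

From now on $\varepsilon$ is finite. It is the coefficient in (2.1) for the Robin problem, and a penalty parameter for the Dirichlet problem. We write $u$ for $u^\varepsilon$ or $u^\infty$ accordingly.

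Let $\varepsilon\ge\varepsilon_0>0$. The constants $c,C>0$ depend only on $\Omega$, $f$, $p$, $\varepsilon_0$ and upper bounds for $\|g\|_{L^p}$, $\|h\|_{L^2(\partial\Omega)}$ and $\|u\|_{H^2}$. One may always take $\varepsilon_0=\min\{1,\varepsilon\}$. This dependence corresponds to the coercivity constant $C(\Omega,\varepsilon)$ in the proof of [8, Theorem 4.1].

The energy is

$$
\mathcal L(v)=\int_\Omega\big(|\nabla v|^2+2F(v)-2gv\big)\,dx+\varepsilon\int_{\partial\Omega}\big(v^2-2hv\big)\,ds. \tag{3.1}
$$

For $0<K\le\infty$, let $\mathcal L_K$ be the same functional with $g_K=\min\{g,K\}$ in place of $g$. Draw independent uniform points $X_1,\dots,X_N\in\Omega$ and $Y_1,\dots,Y_M\in\partial\Omega$, and put $n=\min\{N,M\}$. The discrete loss is

$$
\widehat{\mathcal L}_K(v)=\frac{|\Omega|}{N}\sum_{i=1}^N\big(|\nabla v|^2+2F(v)-2g_Kv\big)(X_i)+\varepsilon\frac{|\partial\Omega|}{M}\sum_{j=1}^M\big(v^2-2hv\big)(Y_j).
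$$

As in [8], the DRM solution is a minimizer

$$
\widehat u\in\operatorname*{argmin}_{v\in\mathcal N^2}\widehat{\mathcal L}_K(v), \tag{3.2}
$$

which we take to be measurable in the sample. If the infimum is attained only up to a tolerance $\gamma$, the proof below adds $C\gamma$ to the squared error.

**Lemma 3.1.** *Set $r=\partial_\nu u+\varepsilon(u-h)$ on $\partial\Omega$, and*

$$
\mathcal E_{app}=\inf_{v\in\mathcal N^2}\|v-u\|_{H^1}^2,\qquad \mathcal E_{sta}=\sup_{v\in\mathcal N^2}\big|\mathcal L_K(v)-\widehat{\mathcal L}_K(v)\big|.
$$

*Then*

$$
\|\widehat u-u\|_{H^1}^2\le C\Big(\varepsilon\,\mathcal E_{app}+\mathcal E_{sta}+\mathcal BK^{1-p}+\varepsilon^{-1}\|r\|_{L^2(\partial\Omega)}^2\Big).
$$

*Proof.* Let $v\in H^1(\Omega)$ and $e=v-u$. Green's formula gives

$$
\int_\Omega\nabla u\cdot\nabla e=\int_\Omega(g-f(u))e+\int_{\partial\Omega}e\,\partial_\nu u.
$$

Expanding the squares in (3.1), we obtain

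$$
\mathcal L(v)-\mathcal L(u)=\int_\Omega\Big(|\nabla e|^2+2\big[F(u+e)-F(u)-f(u)e\big]\Big)+\int_{\partial\Omega}\big(\varepsilon e^2+2re\big).
$$

The square bracket lies between $0$ and $L_fe^2/2$, and $|2re|\le\varepsilon e^2/2+2r^2/\varepsilon$. Hence (S1) yields

$$
c\|e\|_{H^1}^2-\frac2\varepsilon\|r\|_{L^2(\partial\Omega)}^2\le\mathcal L(v)-\mathcal L(u)\le C\varepsilon\|e\|_{H^1}^2+\frac2\varepsilon\|r\|_{L^2(\partial\Omega)}^2. \tag{3.3}
$$

Since $0\le g-g_K\le|g|^pK^{1-p}$, we have $|\mathcal L-\widehat{\mathcal L}_K|\le\mathcal E_{sta}+C\mathcal BK^{1-p}$ on $\mathcal N^2$. By (3.2), every $v\in\mathcal N^2$ therefore satisfies

$$
\mathcal L(\widehat u)\le\mathcal L(v)+2\mathcal E_{sta}+C\mathcal BK^{1-p}.
$$

Apply the lower bound in (3.3) to $\widehat u$ and the upper bound to $v$, and take the infimum over $v$. □

## 4. Main results

### 4.1. Main theorem

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, that $\mathcal D,n\ge2$ and that $\mathcal W,\mathcal B\ge1$. Put*

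$$
\delta=\varepsilon\Big(\mathcal B^{-\frac4{d-2}}+\mathcal W^{-\frac8{5d+4}}\Big)+\mathcal BK^{1-p}+\varepsilon\mathcal B^2\mathcal D\mathcal W\sqrt{\frac{\mathcal D+\log(n\mathcal W)}{n}}.
$$

*Then, for the Robin and the Dirichlet problem respectively,*

$$
\mathbb E\|\widehat u-u^\varepsilon\|_{H^1}^2\le C\delta,\qquad \mathbb E\|\widehat u-u^\infty\|_{H^1}^2\le C\big(\delta+\varepsilon^{-1}\big). \tag{4.1}
$$

*In particular, the estimates of* [8, Theorems 4.1 and 4.2] *hold:*

$$
\mathbb E\|\widehat u-u^\varepsilon\|_{H^1}\le C\sqrt{\delta_0},\qquad \mathbb E\|\widehat u-u^\infty\|_{H^1}\le C\sqrt{\delta_0+\varepsilon^{-1}}, \tag{4.2}
$$

*where*

$$
\delta_0=\varepsilon\Big(\mathcal B^{-\frac2{d-2}}+\mathcal W^{-\frac1d}\Big)+\mathcal BK^{1-p}+(K+\varepsilon\mathcal B)\mathcal B\mathcal D^2\mathcal W\sqrt{\mathcal D+\log\mathcal W}\sqrt{\frac{\log n}{n}}.
$$

*Proof.* For the Robin problem, $r=0$. For the Dirichlet problem, $r=\partial_\nu u^\infty$ does not depend on $\varepsilon$, and $\|r\|_{L^2(\partial\Omega)}\le C$ by (S1). So (4.1) follows by inserting Theorems 4.2 and 4.3 below into Lemma 3.1.

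Moreover, $8/(5d+4)\ge1/d$ and $\mathcal D+\log(n\mathcal W)\le3(\mathcal D+\log\mathcal W)\log n$. Thus $\delta\le2\delta_0$, and Jensen's inequality gives (4.2). □

For $0<\mathcal B<1$, (4.2) is trivial, because the error is at most $C$ and $\delta_0\ge\varepsilon_0$.

**Remark 4.1.** The theorems of [8] are printed without the expectation sign, but their statistical input, [8, Lemma 4.3], is a bound in expectation. A probabilistic reading is necessary. Take $h=0$ and two different smooth sources that agree on a ball in $\Omega$. With positive probability all the $X_i$ fall in this ball. The two discrete losses then coincide although the solutions differ, so no bound tending to zero can hold almost surely.

**Corollary 4.1.** *Fix $\mathcal D\ge2$ and choose*

$$
\mathcal W=\Big\lceil n^{\frac{5d+4}{18d+8}}\Big\rceil,\qquad \mathcal B=n^{\frac{d-2}{9d+4}},\qquad n\le K\le\infty.
$$

*For the Dirichlet problem, also choose $\varepsilon=n^{2/(9d+4)}$. Then, with $C$ depending on $\mathcal D$ as well,*

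$$
\mathbb E\|\widehat u-u^\varepsilon\|_{H^1}^2\le C\varepsilon\, n^{-\frac4{9d+4}}\sqrt{\log n},\qquad \mathbb E\|\widehat u-u^\infty\|_{H^1}^2\le Cn^{-\frac2{9d+4}}\sqrt{\log n}.
$$

This follows by substitution in (4.1). The squared rates stated in [8, Corollaries 4.1 and 4.2], for other parameter choices, are $n^{-t_4}$ and $n^{-t_4/2}$ with $t_4<1/(3d-1)<4/(9d+4)$.

### 4.2. Approximation error

**Theorem 4.2.** *For all $\mathcal D\ge2$ and $\mathcal W,\mathcal B\ge1$,*

$$
\mathcal E_{app}\le C\Big(\mathcal B^{-\frac4{d-2}}+\mathcal W^{-\frac8{5d+4}}\Big).
$$

*Proof.* Extend $u$ by (S2) and expand it in a Fourier series on the cube. The frequencies $k$ form a lattice that depends only on $\Omega$. Write the coefficients as $a_ke^{i\alpha_k}$ with $a_k\ge0$ and $|\alpha_k|\le\pi$, so that $\sum_k(1+|k|)^4a_k^2\le C$. Since $u$ is real, its partial sums are

$$
u_R(x)=\sum_{|k|\le R}a_k\cos(k\cdot x+\alpha_k),\qquad R\ge1.
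$$

Parseval's identity and the Cauchy–Schwarz inequality give, as $d\ge3$,

$$
\|u-u_R\|_{H^1}\le\frac CR,\qquad \sum_{|k|\le R}(1+|k|)a_k\le C\Big(\sum_{|k|\le R}(1+|k|)^{-2}\Big)^{1/2}\le CR^{\frac{d-2}2}. \tag{4.3}
$$

We now replace the cosine by a spline. Choose a positive multiple $T\le CR$ of $2\pi$ such that $|k\cdot x+\alpha_k|\le T$ for $x\in\Omega$ and $|k|\le R$. Put $\eta=\pi/\lceil R^{d/4}\rceil$. Define $\psi\in C^1(\mathbb R)$ as follows: $\psi(-T)=1$, the derivative $\psi'$ vanishes outside $[-T,T]$, and on $[-T,T]$ it is the piecewise linear interpolant of $-\sin$ at the nodes $\eta\mathbb Z$. If $\gamma_j$ denotes the jump of $\psi''$ at $j\eta$, then

$$
\psi(t)=1+\frac12\sum_{|j\eta|\le T}\gamma_j\,\sigma(t-j\eta). \tag{4.4}
$$

Linear interpolation gives $|\psi'+\sin|\le\eta^2/8$ on $[-T,T]$. Translation by $\pi$ preserves the nodes and reverses the sign of the sine, so $\psi'$ has integral zero over each full period in $[-T,T]$. Thus $\psi=1$ at all multiples of $2\pi$ and outside $[-T,T]$. Integrating over at most one period, we get

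$$
|\psi-\cos|,\ |\psi'+\sin|\le\eta^2\ \text{ on }[-T,T],\qquad |\psi|,\ |\psi'|\le C\ \text{ on }\mathbb R. \tag{4.5}
$$

Set

$$
v(x)=\sum_{|k|\le R}a_k\,\psi(k\cdot x+\alpha_k).
$$

By (4.3) and (4.5), we have $|v|+|\nabla v|\le CR^{(d-2)/2}$ on $\mathbb R^d$, and

$$
\|v-u\|_{H^1(\Omega)}\le C\eta^2R^{\frac{d-2}2}+\frac CR\le\frac CR.
$$

By (4.4), $v$ is a network with one hidden layer of at most $CR^d\,T/\eta\le CR^{(5d+4)/4}$ units. Its depth can be raised to $\mathcal D$ with four units in each additional layer, because

$$
4t=\sigma(t+1)+\sigma(-t-1)-\sigma(t-1)-\sigma(1-t).
$$

Consequently, for a sufficiently small constant $c$, the choice

$$
R=c\min\Big\{\mathcal B^{\frac2{d-2}},\ \mathcal W^{\frac4{5d+4}}\Big\}
$$

gives $v\in\mathcal N^2$ and $\mathcal E_{app}\le CR^{-2}$, provided that $R\ge1$. If $R<1$, the zero network gives the same bound. □

### 4.3. Statistical error

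Let $G$ denote one of the two maps $Gv=v$ and $Gv=|\nabla v|^2$. For $v\in\mathcal N^2$, the values of $Gv$ on $\overline\Omega$ lie in the interval $[a,b]$ given by $[-\mathcal B,\mathcal B]$ and $[0,\mathcal B^2]$ respectively. The first lemma counts the ways in which level sets of $Gv$ can split a sample. The second turns this count into a bound on the quadrature error. Both are proved in Appendix A.

**Lemma 4.1.** *For points $z=(z_1,\dots,z_m)$ of $\overline\Omega$, let*

$$
\mathcal S(z)=\Big\{\big(\mathbf 1\{Gv(z_i)>t\}\big)_{i=1}^m:\ v\in\mathcal N^2,\ t\in\mathbb R\Big\}.
$$

*Then $\log(2|\mathcal S(z)|)\le C\mathcal D^2\mathcal W^2\big(\mathcal D+\log(m\mathcal W)\big)$.*

**Lemma 4.2.** *Let $Z_1,\dots,Z_m$ be independent with law $\mu$ on $\overline\Omega$. Let $\omega\in L^2(\mu)$ and $\varphi\in C^1[a,b]$, and put $\Phi_v=\omega\,\varphi(Gv)$ and $V(\varphi)=|\varphi(a)|+\int_a^b|\varphi'|$. Then*

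$$
\mathbb E\sup_{v\in\mathcal N^2}\Big|\frac1m\sum_{i=1}^m\Phi_v(Z_i)-\int\Phi_v\,d\mu\Big|\le C\,V(\varphi)\,\|\omega\|_{L^2(\mu)}\,\mathcal D\mathcal W\sqrt{\frac{\mathcal D+\log(m\mathcal W)}m}.
$$

**Theorem 4.3.** *For $\mathcal D\ge2$ and $\mathcal B\ge1$, uniformly in $0<K\le\infty$,*

$$
\mathbb E\,\mathcal E_{sta}\le C\varepsilon\mathcal B^2\mathcal D\mathcal W\sqrt{\frac{\mathcal D+\log(n\mathcal W)}n}.
$$

*Proof.* The five integrands of $\mathcal L_K$ are

$$
|\nabla v|^2,\qquad 2F(v),\qquad -2g_Kv,\qquad \varepsilon v^2,\qquad -2\varepsilon hv.
$$

Each has the form $\omega\,\varphi(Gv)$, with $(\omega,\varphi(t))$ equal to

$$
(1,t),\qquad(2,F(t)),\qquad(-2g_K,t),\qquad(\varepsilon,t^2),\qquad(-2\varepsilon h,t).
$$

Take $\mu$ uniform on $\Omega$ for the first three and uniform on $\partial\Omega$ for the last two. In every case $V(\varphi)\le C\mathcal B^2$, because $|f(t)|\le C(1+|t|)$. Also $\|\omega\|_{L^2(\mu)}\le C\varepsilon$, because $|g_K|\le|g|$ and $\varepsilon\ge\varepsilon_0$. Add the five bounds of Lemma 4.2, with $m=N$ or $m=M$, and note that $(\mathcal D+\log(m\mathcal W))/m$ decreases in $m$. □

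## 5. Discussion

The proof uses the Sobolev facts (S1)–(S3) and the theorems of Sard and Bézout. It quotes no result on network approximation, network capacity or empirical processes. The table shows which steps of [8] have been replaced.

| Step | Proof in [8] | Present proof |
|---|---|---|
| Dirichlet condition | Auxiliary linear problem and a separate estimate of $u^\varepsilon-u^\infty$ | The term $2re$ in the energy identity |
| Approximation | Mollification, tail estimates, local polynomial approximation, partition of unity, product networks | A Fourier partial sum and one univariate spline |
| Gradient term | Inductive construction of a second network | The same count as for function values |
| Statistical error | Sign patterns, pseudo-dimension, covering numbers, chaining, contraction | Sign patterns and one finite maximum |

We do not claim that the exponents are optimal. With depth of order $\log d$, the constructions of [8, 9] give a squared approximation error of order $\mathcal W^{-2/d}$, although the main theorem of [8] records only $\mathcal W^{-1/d}$. Our exponent lies between the two and needs only one hidden layer. Sharper shallow approximation results are in [16, 20], and faster statistical rates for linear equations are in [15, 24]. As in [8], the cost of solving (3.2) is not analyzed.

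## Appendix A

We begin with a crude form of Warren's bound [23]. Its proof is the classical critical point argument, compare [18] and the appendix of [21], and uses two facts.

- **Sard's theorem.** For a smooth map $H:\mathbb R^P\to\mathbb R^P$ and almost every $y$, the Jacobian matrix of $H$ is invertible at every solution of $H=y$.
- **Bézout's inequality** [6, Section 11.5]. A system of $P$ polynomial equations of degree at most $k$ in $P$ unknowns has at most $k^P$ solutions at which its Jacobian matrix is invertible.

**Lemma A.1.** *If $q_1,\dots,q_J$ are real polynomials of degree at most $\kappa$ on $\mathbb R^P$, then the vector $(\mathbf 1\{q_i(\theta)>0\})_{i=1}^J$ takes at most $(2J\kappa+1)^P$ values.*

*Proof.* Choose points $\theta_1,\dots,\theta_S$, one for each value. Subtracting a small positive constant from all the $q_i$ preserves the vectors at these points and makes every $q_i(\theta_j)$ nonzero. Take $\rho>\max_j|\theta_j|$ and put

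$$
Q(\theta)=(\rho^2-|\theta|^2)\prod_{i=1}^Jq_i(\theta)^2,\qquad U_j=\{\theta:\ |\theta|<\rho,\ q_i(\theta)q_i(\theta_j)>0\text{ for all }i\}.
$$

The sets $U_j$ are bounded, open and disjoint. Moreover $Q(\theta_j)>0$, and $Q=0$ on $\partial U_j$. If $2\rho|y|<\min_jQ(\theta_j)$, the maximum of $Q(\theta)-y\cdot\theta$ over $\overline{U_j}$ is therefore attained in $U_j$. So $\nabla Q=y$ has at least $S$ solutions. By Sard's theorem, $y$ can be chosen so that the Jacobian of $\nabla Q$ is invertible at all of them. The components of $\nabla Q$ have degree at most $2J\kappa+1$, and Bézout's inequality completes the proof. □

*Proof of Lemma 4.1.* Give every hidden layer $\mathcal W$ units. Collect the weights, the biases and the threshold $t$ in a vector $\theta\in\mathbb R^P$, where $P\le(d+2)\mathcal D\mathcal W^2$. We let $\theta$ range over all of $\mathbb R^P$, which can only increase the count. To each $\theta$ we attach $\mathcal D$ binary arrays:

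$$
\beta_{\ell,i}=\mathbf 1\{y_\ell(z_i)>0\}\in\{0,1\}^{\mathcal W}\quad(\ell<\mathcal D),\qquad \beta_{\mathcal D,i}=\mathbf 1\{Gv(z_i)-t>0\},
$$

where $1\le i\le m$. We must count the values of $\beta_{\mathcal D}$.

For every real $y$, including $y=0$, we have $\sigma(y)=\mathbf 1\{y>0\}y^2$ and $\sigma'(y)=2\cdot\mathbf 1\{y>0\}y$. Thus at the point $z_i$, with entrywise products,

$$
y_{\ell+1}=A_{\ell+1}\big(\beta_{\ell,i}\,y_\ell^2\big)+b_{\ell+1},\qquad \partial_{x_j}y_{\ell+1}=2A_{\ell+1}\big(\beta_{\ell,i}\,y_\ell\,\partial_{x_j}y_\ell\big).
$$

Consider the set of $\theta$ on which $\beta_1,\dots,\beta_{\ell-1}$ take prescribed values. By induction, the entries of $y_\ell(z_i)$ and $\partial_{x_j}y_\ell(z_i)$ agree on this set with fixed polynomials in $\theta$ of degree at most $2^\ell-1$. On this set, therefore, $\beta_\ell$ records the positivity of at most $m\mathcal W$ fixed polynomials of degree at most $2^{\mathcal D+1}$. This includes the case $\ell=\mathcal D$.

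By Lemma A.1, each choice of $\beta_1,\dots,\beta_{\ell-1}$ leaves at most $(2^{\mathcal D+2}m\mathcal W+1)^P$ choices of $\beta_\ell$. Hence

$$
|\mathcal S(z)|\le\big(2^{\mathcal D+2}m\mathcal W+1\big)^{P\mathcal D},
$$

and the lemma follows by taking logarithms. □

*Proof of Lemma 4.2.* The expressions under the suprema are continuous in the network parameters. The suprema can thus be taken over a countable set and are measurable.

Let $Z_i'$ be an independent copy of the sample, and let $\xi_i$ be independent uniform signs. Exchanging $Z_i$ and $Z_i'$ preserves the joint law. By Jensen's inequality, the expectation in the lemma is therefore at most

$$
\frac1m\mathbb E\sup_v\Big|\sum_i\xi_i\big(\Phi_v(Z_i)-\Phi_v(Z_i')\big)\Big|\le\frac2m\mathbb E\sup_v\Big|\sum_i\xi_i\Phi_v(Z_i)\Big|. \tag{A.1}
$$

Now write

$$
\varphi(Gv(Z_i))=\varphi(a)+\int_a^b\varphi'(t)\,\mathbf 1\{Gv(Z_i)>t\}\,dt.
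$$

The set $\mathcal S=\mathcal S(Z_1,\dots,Z_m)$ contains $(1,\dots,1)$, as one sees by taking $t<a$. It follows that

$$
\sup_v\Big|\sum_i\xi_i\Phi_v(Z_i)\Big|\le V(\varphi)\,\Xi,\qquad\text{where}\quad \Xi=\max_{\beta\in\mathcal S}\Big|\sum_i\xi_i\,\omega(Z_i)\beta_i\Big|. \tag{A.2}
$$

Fix the sample and put $\tau=\big(\sum_i\omega(Z_i)^2\big)^{1/2}$. For $\lambda>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give

$$
e^{\lambda\mathbb E_\xi\Xi}\le\mathbb E_\xi e^{\lambda\Xi}\le2\sum_{\beta\in\mathcal S}\prod_i\cosh\big(\lambda\omega(Z_i)\beta_i\big)\le2|\mathcal S|\,e^{\lambda^2\tau^2/2}.
$$

Optimizing in $\lambda$ and applying Lemma 4.1, we find

$$
\mathbb E_\xi\Xi\le\tau\sqrt{2\log(2|\mathcal S|)}\le C\tau\,\mathcal D\mathcal W\sqrt{\mathcal D+\log(m\mathcal W)}.
$$

Finally, $\mathbb E\tau\le\sqrt m\,\|\omega\|_{L^2(\mu)}$. Together with (A.1) and (A.2), this proves the lemma. □
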